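# Successive Refinement of Quantum Sources under the Posterior Reference Map Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atif, Sohail and Pradhan describe the loss in quantum compression by a backward channel, the posterior reference map, and express the optimal rate through its coherent information. We ask when a description that is optimal for a coarse map $\mathcal N_1$ can be extended, without entanglement assistance, to one that is optimal for a second map $\mathcal N_2$. Suppose that the optimal rates satisfy $0<R_1\le R_2$ and that $R_1$ is attained at a full-rank input. We prove that every optimal protocol for $\mathcal N_1$ with isometric decoders can be so extended if and only if $\mathcal N_1=\mathcal N_2\circ\mathcal T$ for a channel $\mathcal T$ taking that input to an optimal input of $\mathcal N_2$. This is a quantum form of the Markov condition of Koshelev and of Equitz and Cover. When it fails, we give a single-letter lower bound on the penalty paid by a random code. For jointly designed stages, the condition remains necessary if $\mathcal N_1$ is degradable with strictly concave coherent information. It is not necessary in general: we exhibit a refinable pair that factors only in the opposite order. Finally, for a quantum Markov semigroup with a full-rank stationary source, we construct one encoder whose prefixes are optimal at all times in a bounded interval on which the coherent information is nonnegative.

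## I. Introduction

A source is successively refinable if an optimal coarse description can be continued into an optimal finer one. For classical sources, Koshelev [2] and Equitz and Cover [3] identified the condition: the source, the fine reconstruction and the coarse reconstruction must form a Markov chain, in that order. Rimoldi [4] found the full rate region. In terms of backward channels, the Markov condition says that the coarse channel factors through the fine one.

For quantum sources without entanglement assistance, the rate-distortion function is in general known only in regularized form [5]. Atif, Sohail and Pradhan [1] obtained a single-letter theory by prescribing the backward channel itself and imposing a global error criterion. Later work gave one-shot bounds and an equivalence with quantum soft covering [6], a relative entropy version [7], and side information for classical reconstructions [8]. All of these concern a single description.

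The closest earlier work on quantum refinement is that of Yard and Devetak [9]. They observed that state redistribution protocols compose without loss, and compared this with [3]. Their parties share entanglement and move subsystems of a fixed i.i.d. state, so no condition arises. In [1] the reconstruction is a highly correlated state chosen by the code designer, and only the backward channel is fixed. Does factorization of these channels still decide refinability? To our knowledge, this has not been asked.

**Contributions of this work.** Let the optimal rates satisfy $0<R_1\le R_2$, with $R_1$ attained at a full-rank input. Theorem 1 shows that a factorization preserving optimal inputs is necessary and sufficient for *every* optimal coarse protocol with isometric decoders to be refinable. The first description then need not anticipate the second.

Theorem 2 concerns the existence of *some* refinable protocol, which is the classical definition. The same condition is necessary and sufficient when the coarse map is degradable with strictly concave coherent information. In general it is not necessary, because a negative conditional entropy can reverse the order of refinement. We do not characterize jointly designed stages for all maps.

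Theorem 3 gives one encoder that serves a continuum of posterior reference maps from a semigroup. It assumes a full-rank stationary source and a bounded time interval with nonnegative coherent information.

The direct proofs compress a purifying system at random, as in [6]. We use Gaussian matrices, as in [10], and the interpolation method of Dupuis [11] and Cheng and Gao [12]. The converses show that the first message, together with some letters of the reference, yields a copy of the Choi state of the coarse map. An optimal second stage forces this copy into the range of the fine map.

Section II collects the tools, Section III states the results, and Section IV gives examples. Sections V–VII contain the proofs, and Section VIII concludes.

## II. Preliminaries and Notations

All spaces are finite-dimensional, $\log$ has base two, and $d(\xi,\zeta)=\frac12\|\xi-\zeta\|_1$. A vector $\varphi$, possibly unnormalized, also stands for $|\varphi\rangle\langle\varphi|$. Superscripts denote marginals, and identity maps are omitted.

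We write $B$ and $A$ for the *references* of a source letter $\hat B$ and a reconstruction letter $\hat A$. These are $B_R$ and $A_R$ in [1]. The state of $B$ is $\rho$. The canonical purification of a state $\sigma$ is $\Psi_\sigma=(\sqrt\sigma\otimes I)\sum_i|ii\rangle$. A channel $\mathcal N:A\to B$ has a dilation $W:A\to BE$, a complementary channel $\mathcal N^c$, and coherent information $I_c(\mathcal N,\sigma)=S(\mathcal N(\sigma))-S(\mathcal N^c(\sigma))$. Put
$$R(\mathcal N)=\min\{I_c(\mathcal N,\sigma):\mathcal N(\sigma)=\rho\}.$$
The constraint set is always assumed non-empty, and a minimizing $\sigma$ is called an *optimizer*.

**Definition 1 (Protocol [1]).** A protocol is a sequence of encoding channels $\hat B^n\to M$ and decoding channels $M\to\hat A^n$. Acting on $\Psi_\rho^{\otimes n}$, they produce first $\tau^{B^nM}$ and then $\omega^{B^n\hat A^n}$. The error for the posterior reference map $\mathcal N$ is
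$$d\big(\omega^{B^n\hat A^n},\ \mathcal N^{\otimes n}(\Psi_\omega^{A^n\hat A^n})\big),$$
where $\Psi_\omega$ is the canonical purification of $\omega^{\hat A^n}$. When $R(\mathcal N)\ge0$, the protocol is *optimal* if its error tends to zero and $\log|M|\le nR(\mathcal N)+o(n)$.

By [1, Theorem 1], no smaller rate allows vanishing error.

### A. Useful Lemmas

Besides standard entropy inequalities and continuity bounds [13], we use three results. They are stated in trace distance by means of the Fuchs–van de Graaf inequalities.

- **(U) Uhlmann's theorem [13].** If unit vectors $\Phi^{CF}$ and $\chi^{CY}$ satisfy $d(\Phi^C,\chi^C)\le\epsilon$, then some channel $F\to Y$ maps $\Phi$ to within $\sqrt{2\epsilon}$ of $\chi$.
- **(FR) Fawzi–Renner recovery [14].** For every state $\omega^{XYZ}$, some channel $\mathcal R:Y\to YZ$ satisfies $I(X;Z|Y)\ge d(\omega,\mathcal R(\omega^{XY}))^2$.
- **(UR) Universal recovery [15, Remarks 2.2 and 2.4].** Given $\rho$ and a channel $\Lambda$ on $B$, there is a channel $\mathcal R$ with $\mathcal R\Lambda(\rho)=\rho$ such that
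$$D(\xi\|\xi^V\otimes\rho)-D(\Lambda(\xi)\|\xi^V\otimes\Lambda(\rho))\ge d(\xi,\mathcal R\Lambda(\xi))^2$$
for every system $V$ and every state $\xi^{VB}$ with $\operatorname{supp}\xi^B\subseteq\operatorname{supp}\rho$.

The next three lemmas are proved in the Appendix. The first is essentially [6, Lemma 24].

**Lemma 1.** *If $d(\tau^{B^nM},\mathcal N^{\otimes n}(\psi))\le\epsilon$ for a unit vector $\psi^{A^nM}$, then some decoder has error at most $\epsilon+\sqrt{2\epsilon}$. It can be taken isometric if $\psi^M$ has full rank. Conversely, an isometric decoder with error $\epsilon$ yields such a $\psi$.*

For a positive operator $\zeta$ on $GE$, define
$$Q_\theta(\zeta)=\operatorname{Tr}\zeta^{1-\theta}(I_G\otimes\zeta^E)^\theta,$$
with powers taken on supports. This quantity is multiplicative, and it is concave for $0<\theta\le1$ by Lieb's theorem [16]. For a state, $\theta^{-1}\log Q_\theta\to S(G|E)$ as $\theta\to0$. For a vector $\varphi^{GCE}$,
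$$Q_\theta(\varphi^{GE})=\langle\varphi|(\varphi^E)^\theta(\varphi^C)^{-\theta}|\varphi\rangle=Q_{-\theta}(\varphi^{GC}).\tag{1}$$

An *$m$-compression* of $G$ is an $m\times|G|$ matrix $L$ of independent, centered, circular complex Gaussian entries of variance $1/m$. The operator $|L\varphi\rangle\langle L\varphi|$ has mean $(I/m)\otimes\varphi^{CE}$.

**Lemma 2.** *Let $\varphi^{GCE}$ be a possibly random vector with $\mathbb E\|\varphi\|^2\le1$, and let $L$ be an independent $m$-compression of $G$. For $0<\theta\le1$,*
$$\mathbb E\|(L\varphi)^C-\varphi^C\|_1\le2\big[m^{-\theta}Q_\theta(\mathbb E\varphi^{GE})\big]^{1/(1+\theta)}.$$

The left side also controls the change of norm. Vectors whose norms tend to one will be normalized without comment.

**Lemma 3.** *Let $\sigma$ be a full-rank optimizer of $\mathcal N$, and put $\eta=\mathcal N^c(\sigma)$. Suppose that states $\omega_n$ on $A^n$ satisfy $d(\mathcal N^{\otimes n}(\omega_n),\rho^{\otimes n})\to0$ and $S(\omega_n)\le nR(\mathcal N)+o(n)$. Then*
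$$D\big((\mathcal N^c)^{\otimes n}(\omega_n)\,\|\,\eta^{\otimes n}\big)=o(n).$$

## III. Main Results

### A. Refining a Given Protocol

**Definition 2 (Refinement Setup).** A setup consists of $\rho$, two channels $\mathcal N_j:A_j\to B$, and a full-rank optimizer $\sigma$ of $\mathcal N_1$. The rates $R_j=R(\mathcal N_j)$ are assumed to satisfy $0<R_1\le R_2$. The setup *factors* if there is a channel $\mathcal T:A_1\to A_2$ such that
$$\mathcal N_1=\mathcal N_2\circ\mathcal T\quad\text{and}\quad\mathcal T(\sigma)\text{ is an optimizer of }\mathcal N_2.$$

The second requirement is automatic if $\mathcal N_2$ is injective as a linear map. Full rank can be arranged without changing $R_1$ by restricting $\mathcal N_1$ to the support of an optimizer.

**Definition 3 (Refinement).** Given a protocol for $\mathcal N_1$, dilate its encoder to an isometry $\hat B^n\to M_1F$, with $F$ kept by the sender. A *refinement* is a sequence of channels $F\to M_2$ and decoders $M_1M_2\to\hat A_2^n$ whose error for $\mathcal N_2$ tends to zero. The protocol is *refinable* if it has a refinement with $\log|M_1M_2|\le nR_2+o(n)$.

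Let $P$ purify $\sigma$, and let $J^{BP}=\mathcal N_1(\Psi_\sigma)$ be the corresponding Choi state. Define
$$\Gamma=\min_{\xi^{A_2P}:\ \mathcal N_2(\xi^{A_2})=\rho}\Big[I_c(\mathcal N_2,\xi^{A_2})-R_2+\tfrac12\,d(\mathcal N_2(\xi),J)^2\Big].\tag{2}$$

**Theorem 1 (Quantum Refinement Theorem).** *For a refinement setup, the following are equivalent.*

1. *The setup factors.*
2. *$\Gamma=0$.*
3. *Every optimal protocol for $\mathcal N_1$ with isometric decoders is refinable.*

*Moreover, there is an optimal protocol for $\mathcal N_1$ with isometric decoders all of whose refinements satisfy*
$$\liminf_{n\to\infty}\frac1n\log|M_1M_2|\ \ge\ R_2+\frac{2R_1}{S(\sigma)+R_1}\,\Gamma.\tag{3}$$

*Proof.* See Section V.

**Remark 1 (Isometric decoders).** The protocol constructed in [1] has isometric decoders. Such a decoder can be undone, so the refinement may arrive after the coarse reconstruction has been produced. The receiver then exchanges the coarse reconstruction for the fine one. We do not claim statement 3 for general decoders.

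### B. Jointly Designed Stages

Every encoder $\hat B^n\to M_1M_2$ has the form in Definition 3. Successive refinability in the sense of [3] therefore means that some optimal protocol for $\mathcal N_1$ is refinable. Here all decoders are arbitrary channels. Recall that $\mathcal N$ is *degradable* if $\mathcal N^c=\Lambda\circ\mathcal N$ for a channel $\Lambda$.

**Theorem 2 (Joint Design Theorem).** *Consider a refinement setup.*

*(a) Suppose that $\mathcal N_1$ is degradable and $I_c(\mathcal N_1,\cdot)$ is strictly concave. Then some optimal protocol for $\mathcal N_1$ is refinable if and only if the setup factors.*

*(b) For general $\mathcal N_1$, suppose there are channels $\mathcal T_1,\mathcal T_2$ and a state $\sigma_0$ such that $\mathcal N_0:=\mathcal N_1\circ\mathcal T_1=\mathcal N_2\circ\mathcal T_2$, each $\mathcal T_j(\sigma_0)$ is an optimizer of $\mathcal N_j$, and $I_c(\mathcal N_0,\sigma_0)>R_1$. Then some optimal protocol for $\mathcal N_1$ is refinable. This occurs for a setup that does not factor.*

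*Proof.* See Section VI and Example 3.

**Remark 2 (Checking strict concavity).** The coherent information of a degradable channel is concave [13]. It is strictly concave if the channel is injective and $\Lambda$ strictly contracts the trace distance. Indeed, if it were affine on a segment, $\Lambda$ would preserve the relative entropy between two distinct outputs. By (UR), both could be recovered from their images, contradicting strict contraction. This covers bit-flip and amplitude damping channels with parameter in $(0,1/2)$. Erasure channels with $p<1/2$ also qualify, since $I_c=(1-2p)S(\cdot)$.

### C. Embedded Protocols

**Theorem 3 (Embedded Compression Theorem).** *Let $\mathcal N_t=e^{t\mathcal L}$, $t\ge0$, be a semigroup of channels on $A=B$ with full-rank stationary state $\rho$. Fix $t_*<\infty$ with $R(\mathcal N_{t_*})\ge0$. For every $n$ there is one encoder, producing a string of qubits, with the following property. For each $t\in[0,t_*]$, a prefix of length at most*
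$$nR(\mathcal N_t)+O(n^{7/8}\log n)$$
*can be decoded with error $O(n^{-1/36})$ for $\mathcal N_t$. The constants do not depend on $t$.*

*Proof.* See Section VII.

**Remark 3 (Number of stages).** The construction uses about $n^{2/3}$ stages. The usual overhead of order $\sqrt n$ per stage would then exceed $n$ in total, so the proof needs an estimate that improves as the stages become smaller.

## IV. Illustrative Examples

**Example 1 (Pauli maps).** Let $\rho=I/2$, and let $\mathcal N_j$ be qubit Pauli channels with error distributions $p_j$, where $H(p_2)\le H(p_1)<1$. Each $p_j$ has an atom larger than $1/2$, so $\mathcal N_j$ is injective and $R_j=1-H(p_j)$. The only candidate $\mathcal T=\mathcal N_2^{-1}\mathcal N_1$ is Pauli-diagonal. Hence the setup factors exactly when $p_1=p_2*r$ for a probability distribution $r$ on $\mathbb Z_2^2$.

**Example 2 (Bit-flip and depolarizing maps).** Let $\mathcal F_q$ be the bit-flip channel with $0<q<1/2$, and let $\mathcal D_p(X)=(1-p)X+p\operatorname{Tr}(X)I/2$. These are the two families considered in [1]. Each is a reparametrized semigroup, so Theorem 3 applies. In particular, one encoder serves all depolarizing maps with nonnegative coherent information.

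Between the two families, assume $0<R_1\le R_2$. For $\mathcal N_1=\mathcal D_p$ and $\mathcal N_2=\mathcal F_q$, the map $\mathcal T$ has Pauli eigenvalues $1-p$, $\frac{1-p}{1-2q}$, $\frac{1-p}{1-2q}$. It is a channel exactly when $q\le p/(4-2p)$.

In the other direction, $\mathcal F_q$ has pure outputs, whereas $\mathcal D_p$ has none for $p>0$. By Theorem 2(a), no optimal bit-flip description can be refined to an optimal depolarizing description, however small $p>0$ is.

**Example 3 (Refinement in the opposite order).** Let the source be two maximally mixed qubits, and put
$$\mathcal N_1=\mathrm{id}\otimes\mathcal D_{1/2},\qquad\mathcal N_2(X)=X\otimes I/2,$$
where $A_2$ is one qubit. Both maps are injective, and
$$R_1=2-H(\tfrac58,\tfrac18,\tfrac18,\tfrac18)\approx0.451,\qquad R_2=1.$$
Every output of $\mathcal N_2$ has a maximally mixed second qubit. This fails for $\mathcal N_1$, so the setup does not factor. However, $\mathcal N_2=\mathcal N_1\circ\mathcal N_2$. Theorem 2(b) applies with $\mathcal N_0=\mathcal T_1=\mathcal N_2$, $\mathcal T_2=\mathrm{id}$ and $\sigma_0=I/2$. Thus one optimal protocol for $\mathcal N_1$ is refinable, while another pays the positive penalty in (3).

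## V. Proof of Theorem 1

If the setup factors, then $\xi=\mathcal T(\Psi_\sigma)$ gives $\Gamma=0$. Conversely, let $\xi$ attain the value zero in (2). Then $\xi^{A_2}$ is an optimizer and $\mathcal N_2(\xi)=J$. Since $\xi^P=\Psi_\sigma^P$ has full rank, the Choi correspondence gives a channel $\mathcal T$ with $\xi=\mathcal T(\Psi_\sigma)$ and $\mathcal N_2\circ\mathcal T=\mathcal N_1$. It remains to prove that statement 1 implies statement 3, and to prove (3).

### A. Achievability Proof Overview

Let $W_{\mathcal T}:A_1\to A_2G$ and $W_2:A_2\to BE$ dilate $\mathcal T$ and $\mathcal N_2$. Their product dilates $\mathcal N_1$, with environment $GE$. Let $\eta^{GE}$ be the environment state for the input $\sigma$. Since $\sigma$ and $\mathcal T(\sigma)$ are optimizers,
$$S(G|E)_\eta=(S(\rho)-R_1)-(S(\rho)-R_2)=R_2-R_1.\tag{4}$$

After the first stage, the sender holds the equivalent of $G^nE^n$. We compress $G^n$ at the rate (4), while almost preserving the state of $B^nM_1$. The first protocol is arbitrary, so we must derive the needed spectral estimates from its optimality.

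### B. Proof of Achievability

By Lemma 1, there are unit vectors $\psi^{A_1^nM_1}$ with $d(\tau,\mathcal N_1^{\otimes n}(\psi))\to0$. Put $\varphi=(W_2W_{\mathcal T})^{\otimes n}\psi$ and $C=B^nM_1$, and fix $\delta>0$.

**Step 1: Spectrum of the environment.** Since $S(\psi^{A_1^n})\le\log|M_1|$, Lemma 3 gives
$$D_n:=D(\varphi^{G^nE^n}\|\eta^{\otimes n})=o(n).$$
By data processing, a projector of probability at most $2^{-cn}$ under $\eta^{\otimes n}$ has probability at most $(D_n+1)/(cn)=o(1)$ under $\varphi$. We use this twice.

First, the complement of a typical projector of $\eta^{\otimes n}$ has exponentially small probability. Since $\varphi^C$ and $\varphi^{G^nE^n}$ have the same nonzero spectrum, there is a projector $\Pi_1$ on $C$ with
$$\operatorname{rank}\Pi_1\le2^{n(S(\eta)+\delta)},\qquad\|\Pi_1\varphi\|\to1.$$

Second, let $\Pi_2$ project onto the eigenvalues of $\varphi^{E^n}$ that are at most $2^{-n(S(\eta^E)-\delta)}$. Its complement has rank at most $2^{n(S(\eta^E)-\delta)}$, and hence exponentially small probability under $(\eta^E)^{\otimes n}$. Therefore $\|\Pi_2\varphi\|\to1$.

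The vector $\varphi'=\Pi_1\Pi_2\varphi$ satisfies $\|\varphi-\varphi'\|\to0$ and $\varphi'^{E^n}\le\Pi_2\varphi^{E^n}\Pi_2$. By (4),
$$Q_1(\varphi'^{G^nE^n})\le\operatorname{rank}(\varphi'^C)\,\|\varphi'^{E^n}\|_\infty\le2^{n(R_2-R_1+2\delta)}.$$

**Step 2: The second message.** Let $L:G^n\to M_2$ be an $m$-compression with $\log m=\lceil n(R_2-R_1+3\delta)\rceil$. By Cauchy–Schwarz, $\mathbb E\|(L\varphi)^C-(L\varphi')^C\|_1\le2\|\varphi-\varphi'\|$. Lemma 2 with $\theta=1$ now gives
$$\mathbb E\|(L\varphi)^C-\varphi^C\|_1\le4\|\varphi-\varphi'\|+2\cdot2^{-n\delta/2}\to0.$$
Fix a realization of $L$ meeting this bound. Then
$$L\varphi=W_2^{\otimes n}\psi',\qquad\psi'=LW_{\mathcal T}^{\otimes n}\psi,$$
where $\psi'$ is a vector on $A_2^nM_1M_2$.

The sender's system $F$ purifies $\tau^C$, and $\tau^C$ is within $o(1)$ of $(L\varphi)^C$. By (U), a channel $F\to M_2E^n$ produces $L\varphi$ up to error $o(1)$. After $E^n$ is discarded, the state is within $o(1)$ of $\mathcal N_2^{\otimes n}(\psi')$. Lemma 1 supplies the second decoder. Letting $\delta\to0$ sufficiently slowly proves statement 3. ∎

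### C. Proof of Converse

**Step 1: Readable letters.** Fix a first-stage output $\tau^{B^nM_1}$ and an ordering of the letters. Call letter $j$ *$\epsilon$-readable* if some channel $M_1B^{<j}\to P$ maps $\tau^{B_jB^{<j}M_1}$ to within $\epsilon$ of $J$.

We will use the following test, in which $A$ and $E$ denote the input and environment of $\mathcal N_1$. Suppose a channel $M_1\to Y$ maps $\tau$ to within $\epsilon'$ of $\mathcal N_1^{\otimes n}(\psi)$, for a unit vector $\psi^{A^nY}$. Apply the dilation of $\mathcal N_1$ to the first $j-1$ letters of $\psi$. Let $\xi_j$ be the joint state of the $j$th input and $V_j=E^{<j}A^{>j}$. Then
$$j\text{ is }\Big(\epsilon'+\sqrt{2\,d(\xi_j,\ \xi_j^{V_j}\otimes\sigma)}\Big)\text{-readable}.\tag{5}$$
Indeed, $YB^{<j}$ purifies $\xi_j$. By (U), a channel on this system approximately produces $\Psi_\sigma$ on the $j$th input and $P$. Applying $\mathcal N_1$ to that input proves (5).

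**Step 2: The cost of readable letters.**

**Proposition 1.** *Suppose that, for a suitable ordering at each block length, at least $(\gamma-o(1))n$ letters are $\epsilon$-readable. Then every refinement satisfies*
$$\liminf\frac1n\log|M_1M_2|\ge R_2+\gamma(\Gamma-\epsilon).$$

*Proof.* Dilate the second decoder to an isometry $M_1M_2\to YZ$, where $Y=\hat A_2^n$. Let $\omega^{B^nYZ}$ be the resulting state. Its marginal on $B^nY$ is within $\epsilon_n\to0$ of $\upsilon=\mathcal N_2^{\otimes n}(\Psi_\omega)$. Let $\sigma_j$ be the marginal of $\Psi_\omega$ on the $j$th input, so that $d(\mathcal N_2(\sigma_j),\rho)\le\epsilon_n$. Put $I_j=I(B_j;Z|YB^{<j})_\omega$. Then
$$\begin{aligned}
2\log|M_1M_2|&\overset{a}{\ge}I(B^n;Y)_\omega+I(B^n;Z|Y)_\omega\\
&\overset{b}{\ge}2\big[S(B^n)_\omega-S(B^nY)_\omega\big]+\sum_jI_j\\
&\overset{c}{\ge}\sum_j\big[2I_c(\mathcal N_2,\sigma_j)+I_j\big]-o(n).
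\end{aligned}\tag{6}$$
Here (a) is the dimension bound on $I(B^n;M_1M_2)$. Step (b) uses the Araki–Lieb inequality and the chain rule. Step (c) uses continuity of entropy and $S(B^nY)_\upsilon\le\sum_jS(\mathcal N_2^c(\sigma_j))$, which follows from purity of $\Psi_\omega$ and subadditivity.

By compactness, every summand in (6) is at least $2R_2-o(1)$, uniformly in $j$. For a readable $j$ we can say more. Define a channel $\Theta_j:YB^{<j}\to P$ by recovering $Z$ with (FR), undoing the decoder's dilation, discarding $M_2$, and applying the reading channel. A refinement does not change the marginal on $B^nM_1$, so
$$d\big(\Theta_j(\omega^{B_jB^{<j}Y}),J\big)\le\sqrt{I_j}+\epsilon.$$

The channel $\Theta_j$ does not touch letter $j$. Hence $\Theta_j(\upsilon^{B_jB^{<j}Y})=\mathcal N_2(\xi)$ for a state $\xi^{A_2P}$ with $\xi^{A_2}=\sigma_j$. Thus $d(\mathcal N_2(\xi),J)\le\sqrt{I_j}+\epsilon+\epsilon_n$. Since $d\le1$, this gives
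$$I_j\ge d(\mathcal N_2(\xi),J)^2-2(\epsilon+\epsilon_n).$$
The state $\xi$ satisfies the constraint in (2) up to $\epsilon_n$. By compactness, the $j$th summand in (6) is at least $2(R_2+\Gamma-\epsilon)-o(1)$, again uniformly. Summing over $j$ proves the proposition. ∎

**Step 3: A random code has many readable letters.** Put
$$\alpha=\frac{S(\sigma)-R_1}{S(\sigma)+R_1}\in[0,1),\qquad k=\lceil\alpha n\rceil.$$
Let $\psi=L\Psi_\sigma^{\otimes n}$, where $L$ is an $m$-compression of $P^n$ and $\log m=\lceil n(R_1+\delta)\rceil$. Apply Lemma 2 twice, with $G=P^n$.

First dilate every letter and take $C=B^n$. The relevant conditional entropy is $S(P^n|E^n)=nR_1$. Next dilate only the first $k$ letters and take $C=E^{\le k}A^{>k}$. The remaining system is $B^{\le k}$, and
$$S(P^n|B^{\le k})=-kR_1+(n-k)S(\sigma)\le nR_1.$$
The states involved are products of letters of at most two kinds, so both bounds decay exponentially for a small fixed $\theta$. Letting $\delta\to0$ slowly, we obtain realizations $\psi$ of rate $R_1+o(1)$ such that

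- the state of $B^n$ is within $o(1)$ of $\rho^{\otimes n}$;
- the state of $E^{\le k}A^{>k}$ is within $o(1)$ of $\mathcal N_1^c(\sigma)^{\otimes k}\otimes\sigma^{\otimes(n-k)}$.

Take $M_1$ to be the support of $\psi$ on the compressed system. The first property, (U) and Lemma 1 give an optimal protocol with isometric decoders and $d(\tau,\mathcal N_1^{\otimes n}(\psi))\to0$.

For $j>k$, the state $\xi_j$ arises from that of $E^{\le k}A^{>k}$ by applying $\mathcal N_1^c$ to letters $k+1,\dots,j-1$. By (5), all these letters are $o(1)$-readable, uniformly in $j$. Proposition 1 with $\gamma=1-\alpha$ and arbitrary $\epsilon>0$ gives (3). Since $R_1>0$, statement 3 forces $\Gamma=0$. ∎

## VI. Proof of Theorem 2

### A. Proof of Achievability

Sufficiency in (a) follows from Theorem 1. For (b), put $r=I_c(\mathcal N_0,\sigma_0)$ and choose $\delta>0$ with $R_1+2\delta<r$. Set
$$k_0=\lceil n(r+\delta)\rceil,\qquad k_j=\lceil n(R_j+2\delta)\rceil\quad(j=1,2),$$
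so that $k_1\le\min(k_0,k_2)$. Let $\psi_0$ be obtained from $\Psi_{\sigma_0}^{\otimes n}$ by compressing the purifying system to $k_0$ qubits. By Lemma 2, the $B^n$ marginal of $\mathcal N_0^{\otimes n}(\psi_0)$ has expected distance $o(1)$ from $\rho^{\otimes n}$.

For $j=1,2$, the factorization $\mathcal N_0=\mathcal N_j\circ\mathcal T_j$ gives an environment state $\eta_j^{G_jE_j}$. As in (4), $S(G_j|E_j)=R_j-r$. This may be negative, in which case qubits can be removed, much as in state merging [17]. Apply Lemma 2 to the dilated vector $\psi_0$ as follows.

- If $k_j\ge k_0$, compress $G_j^n$ to $k_j-k_0$ new qubits.
- If $k_j<k_0$, compress $G_j^n$ together with the last $k_0-k_j$ qubits, using $m=1$.

In both cases $C$ consists of $B^n$ and the first $\min(k_0,k_j)$ qubits. The mean of $\psi_0$ is the product of a maximally mixed state and $\sigma_0^{\otimes n}$. The bracket in Lemma 2 therefore equals
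$$2^{\theta(k_0-k_j)}Q_\theta(\eta_j)^n,$$
which decays exponentially for small $\theta$.

Fix realizations for which all three errors vanish. We obtain vectors $\psi_j$ on $A_j^n$ and $k_j$ qubits such that $\mathcal N_j^{\otimes n}(\psi_j)$ and $\mathcal N_0^{\otimes n}(\psi_0)$ agree, up to $o(1)$, on $B^n$ and their common qubits.

By (U), an encoder can approximately produce whichever of $\mathcal N_0^{\otimes n}(\psi_0)$ and $\mathcal N_2^{\otimes n}(\psi_2)$ has more qubits. For $j=1,2$, the state of $B^n$ and the first $k_j$ qubits is then within $o(1)$ of $\mathcal N_j^{\otimes n}(\psi_j)$. Apply Lemma 1 to both prefixes, and let $\delta\to0$ slowly. ∎

### B. Proof of Converse

Write $\mathcal N=\mathcal N_1:A\to B$, $\mathcal N^c=\Lambda\circ\mathcal N$ and $\eta=\mathcal N^c(\sigma)$. We show that, for every $\epsilon>0$, every protocol with vanishing error has a positive fraction of $\epsilon$-readable letters. If $\Gamma>0$, Proposition 1 with $\epsilon<\Gamma$ then excludes refinability.

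**Step 1: A single-letter inequality.** For a state $\xi^{VA}$, define
$$D_A=D(\xi\|\xi^V\otimes\sigma),\quad D_B=D(\mathcal N(\xi)\|\xi^V\otimes\rho),\quad D_E=D(\mathcal N^c(\xi)\|\xi^V\otimes\eta).$$
These are finite because $\sigma$ has full rank. We claim that there is $c>0$, independent of $V$, such that
$$D_B-D_E\ge c\,d(\xi,\xi^V\otimes\sigma)^2.\tag{7}$$

Take $\mathcal R$ from (UR), and let $\mathcal K=(\mathrm{id}-\mathcal R\Lambda)\circ\mathcal N$. The kernel of $\mathcal K$ contains $\sigma$. If it were larger than $\mathbb C\sigma$, it would contain a nonzero traceless Hermitian $X$. The outputs $\mathcal N(\sigma+sX)$, for small $s$, would then be fixed by $\mathcal R\Lambda$. Data processing would give $D_B=D_E$ along this segment, with $V$ trivial. But there $D_B-D_E$ equals $-I_c(\mathcal N,\sigma+sX)$ plus an affine function of $s$, contradicting strict concavity.

Consequently there is a linear map $\mathcal K'$ with $\mathcal K'\mathcal K(X)=X-\operatorname{Tr}(X)\sigma$ for all $X$. By (UR),
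$$d(\xi,\xi^V\otimes\sigma)\le\tfrac12\|\mathcal K'\|_\diamond\|\mathcal K(\xi)\|_1\le\|\mathcal K'\|_\diamond\sqrt{D_B-D_E},$$
which proves (7).

The quantity $D_A=-S(A|V)-\operatorname{Tr}\xi^A\log\sigma$ is bounded independently of $V$. By the Alicki–Fannes inequality, it tends to zero with $d(\xi,\xi^V\otimes\sigma)$, uniformly in $V$. Thus (7) shows that for every $\beta>0$ there is $\delta\in(0,1)$ such that, for all $\xi$,
$$\delta D_A-(D_B-D_E)\le\delta\beta.\tag{8}$$

**Step 2: Switching one letter at a time.** We use the telescoping argument familiar from less noisy comparisons [18]. Let $\Psi_\omega$ be the canonical purification of the first reconstruction. For a word $X_1\cdots X_n\in\{A,B,E\}^n$, apply to each letter of $\Psi_\omega^{A^n}$ the map $\mathrm{id}$, $\mathcal N$ or $\mathcal N^c$, respectively. Let $\mathsf D(X_1\cdots X_n)$ be the relative entropy between the result and the matching product of $\sigma$, $\rho$ and $\eta$.

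Changing one symbol from $X$ to $X'$ changes $\mathsf D$ by $D_{X'}-D_X$, where $V$ consists of all the other letters. The error criterion and continuity of entropy give $\mathsf D(B\cdots B)=o(n)$.

Start from $B\cdots B$. Replace the symbols in turn, independently, by $A$ with probability $\delta$ and by $E$ otherwise. By (8), the expected increase at each step is
$$\delta D_A+(1-\delta)D_E-D_B\le\delta\beta.$$
Let $\mathcal S$ be the set of positions receiving $A$. By Markov's inequality and the law of large numbers, for large $n$ there is an outcome with $|\mathcal S|\ge\delta n/2$ and final value $\mathsf D\le3\delta\beta n$.

**Step 3: Readability.** Order the letters so that $\mathcal S$ comes last. The word is now $E\cdots EA\cdots A$. Change its symbols $A$ to $E$ from left to right. When letter $j$ is changed, the other letters form $V_j=E^{<j}A^{>j}$. The value of $\mathsf D$ drops by
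$$D_A-D_E\ge D_B-D_E\ge c\,d(\xi_j,\xi_j^{V_j}\otimes\sigma)^2.$$
The total drop is at most $3\delta\beta n\le6\beta|\mathcal S|$. Hence at least $\delta n/4$ letters have $d(\xi_j,\xi_j^{V_j}\otimes\sigma)^2\le12\beta/c$.

Apply (5), using the first decoder as the channel on $M_1$. If $\beta$ is small enough in terms of $\epsilon$, these letters are $\epsilon$-readable for all large $n$. ∎

## VII. Proof of Theorem 3

Each $\mathcal N_t$ is invertible as a linear map, so $R(t):=R(\mathcal N_t)=I_c(\mathcal N_t,\rho)$. By data processing, $R(t)$ is nonincreasing. Put
$$K=\lceil n^{2/3}\rceil,\qquad\theta=n^{-5/24},\qquad u_j=\sqrt{t_*}\,(1-j/K),\qquad t_j=u_j^2\quad(0\le j\le K).$$
We may assume $\theta\le1/8$. Constants $c$ may change from line to line and depend only on $\mathcal L$, $\rho$ and $t_*$.

**Step 1: Nested random vectors.** For $j\ge1$, let $\mathcal T_j=\mathcal N_{t_{j-1}-t_j}$, so that $\mathcal N_{t_{j-1}}=\mathcal N_{t_j}\circ\mathcal T_j$. Let $\eta_j^{G_jE_j}$ be the environment state of this factorization for the input $\rho$. For $j=0$, let $G_0$ purify $\rho$ and let $E_0$ be the environment of $\mathcal N_{t_0}$, with joint state $\eta_0$. The conditional entropies $r_j=S(G_j|E_j)$ are
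$$r_0=R(t_0)\ge0,\qquad r_j=R(t_j)-R(t_{j-1})\ge0.$$

With independent $m_j$-compressions $L_j:G_j^n\to M_j$, define
$$\psi_0=L_0\Psi_\rho^{\otimes n},\qquad\psi_j=L_jW_{\mathcal T_j}^{\otimes n}\psi_{j-1}.$$
These are unnormalized vectors on $A^nM_0\cdots M_j$ with $\mathbb E\psi_j^{A^n}=\rho^{\otimes n}$. Let
$$e_j=\big\|\operatorname{Tr}_{M_j}\mathcal N_{t_j}^{\otimes n}(\psi_j)-\mathcal N_{t_{j-1}}^{\otimes n}(\psi_{j-1})\big\|_1,$$
where the second term is $\rho^{\otimes n}$ for $j=0$. Lemma 2 gives
$$\mathbb Ee_j\le2\big[m_j^{-\theta}Q_\theta(\eta_j)^n\big]^{1/(1+\theta)}.\tag{9}$$

**Step 2: Small stages have small overhead.** Fix $j$. Let $(\lambda_x,v_x)$ and $(\mu_y,w_y)$ be eigensystems of $\eta_j$ and $I\otimes\eta_j^{E_j}$. Following [19], let $Z=\ln(\mu_y/\lambda_x)$ with probability $\lambda_x|\langle v_x|w_y\rangle|^2$. Then $\mathbb EZ=r_j\ln2$ and $\mathbb Ee^{sZ}=Q_s(\eta_j)$.

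For $0<s<1$, data processing under the partial trace gives $Q_s(\eta_j)\le\operatorname{Tr}(\eta_j^{G_j})^{1-s}$. By (1), the same bound holds for $Q_{-s}(\eta_j)$.

For $j\ge1$, the state $\eta_j^{G_j}$ has the nonzero spectrum of $\mathcal T_j(\Psi_\rho)$, which is within $c/K$ of a pure state. Taking $s=1/8$, we obtain
$$\mathbb E\cosh(Z/8)-1\le c\,a_j,\qquad a_0=1,\quad a_j=K^{-7/8}\ \ (j\ge1).$$
Since $e^{\theta z}-1-\theta z\le2(\cosh\theta z-1)\le2(8\theta)^2(\cosh(z/8)-1)$, it follows that
$$\log Q_\theta(\eta_j)\le\theta r_j+c\,\theta^2a_j.$$
With this constant $c$, choose
$$\log m_j=\lceil nr_j+cn\theta a_j+4\theta^{-1}\log n\rceil.$$
By (9), $\mathbb Ee_j\le2n^{-2}$. Moreover,
$$\log|M_0\cdots M_j|\le nR(t_j)+O\big(n\theta K^{1/8}+K\theta^{-1}\log n\big)=nR(t_j)+O(n^{7/8}\log n).\tag{10}$$

**Step 3: Times between grid points.** The state $J_u=\mathcal N_{u^2}(\Psi_\rho)$ is real-analytic in $u\in\mathbb R$. By Rellich's theorem [20, Chapter II, §6], its eigenvalues and eigenvectors can be chosen real-analytic. A nonnegative real-analytic function on $\mathbb R$ is the square of a real-analytic function. Hence $J_u=S_u^2$ for a real-analytic Hermitian family $S_u$.

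The vectorization of $S_u$ purifies $J_u$. Since $\rho$ has full rank, it equals $W_u\Psi_\rho$ for a real-analytic dilation $W_u$ of $\mathcal N_{u^2}$. The operator $h_u=iW_u^\dagger\dot W_u$ is Hermitian, and
$$\operatorname{Tr}\rho h_u=i\operatorname{Tr}S_u\dot S_u=\tfrac i2\tfrac{d}{du}\operatorname{Tr}J_u=0.$$

Let $H_u=\sum_{l=1}^n(h_u)_l$ and $X_u=\frac d{du}W_u^{\otimes n}$. For $0\le u\le\sqrt{t_*}$, expansion gives
$$X_u^\dagger X_u=\sum_l(\dot W_u^\dagger\dot W_u-h_u^2)_l+H_u^2\le cn+H_u^2.$$
Under $\rho^{\otimes n}$, the observable $H_u$ is a sum of independent, bounded, centered variables. Therefore $\mathbb E\langle\psi_j|H_u^6|\psi_j\rangle\le cn^3$.

For $j\ge1$, put
$$f_j=\sup_{u_j\le u\le u_{j-1}}\|(W_u^{\otimes n}-W_{u_j}^{\otimes n})\psi_j\|.$$
When $\|\psi_j\|^2\le2$, Hölder's inequality gives
$$f_j^6\le cK^{-5}\int_{u_j}^{u_{j-1}}\|X_u\psi_j\|^6du\le cK^{-5}\int_{u_j}^{u_{j-1}}\big(n^3+\langle\psi_j|H_u^6|\psi_j\rangle\big)du.$$
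Consequently
$$\mathbb E\sum_jf_j^6\,\mathbf 1\{\|\psi_j\|^2\le2\}\le cn^3K^{-5}\le cn^{-1/3}.$$
We also have $|\|\psi_j\|^2-1|\le\sum_le_l$. By Markov's inequality, one realization satisfies both
$$\sum_je_j=O(n^{-4/3})\qquad\text{and}\qquad\max_jf_j=O(n^{-1/18}).$$

**Step 4: The encoder.** Since $\mathcal N_{t_K}=\mathrm{id}$, we may regard $\psi_K$ as a vector on $B^nM_0\cdots M_K$. Its marginal on $B^n$ is within $\sum_le_l$ of $\rho^{\otimes n}$. By (U), an encoder produces it with error $O(n^{-2/3})$.

Let $t\in[t_j,t_{j-1}]$. Telescoping the errors $e_l$ for $l>j$ and then using $f_j$, we find that the state of $B^nM_0\cdots M_j$ is within $O(n^{-1/18})$ of $\mathcal N_t^{\otimes n}(\psi_j)$. Lemma 1 gives a decoder with error $O(n^{-1/36})$. Finally, continuity of entropy gives $R(t_j)-R(t)=O(K^{-1}\log K)$, so (10) gives the stated prefix length. ∎

## VIII. Conclusion

For the setups of Definition 2, factorization of posterior reference maps decides whether all optimal protocols with isometric decoders can be refined. The additional rate is a conditional entropy between the two parts of the coarse environment. A negative conditional entropy of this kind allows jointly designed stages to be optimal even when the classical order of factorization fails.

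Two problems remain open. We have no necessary and sufficient condition for joint design beyond Theorem 2(a), in particular when the coarse map is depolarizing. We also do not know the exact refinement rate of a random code when $\Gamma>0$, since (3) is only a lower bound.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

Let $\Psi$ be the canonical purification of $\psi^{A^n}$ on $A^n\hat A^n$. It is also the canonical purification of its own $\hat A^n$ marginal. An isometry from $\operatorname{supp}\psi^M$ to $\hat A^n$ takes $\psi$ to $\Psi$. Extend it to a channel on $M$ and use this as the decoder.

Then $d(\omega,\mathcal N^{\otimes n}(\Psi))\le\epsilon$, and hence $d(\omega^{\hat A^n},\Psi^{\hat A^n})\le\epsilon$. By [1, Lemma 2], canonical purifications of states at distance at most $\epsilon$ have overlap at least $1-\epsilon$. Thus $d(\Psi_\omega,\Psi)\le\sqrt{2\epsilon}$, and the error bound follows.

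Conversely, if the decoder is an isometry $U$, then $\omega^{\hat A^n}$ is supported in its range. Take $\psi=U^\dagger\Psi_\omega$. ∎

### B. Proof of Lemma 2

We follow the interpolation method of [11], [12]. Let $M$ be the output space of $L$. For an operator $x$ on $GC$, define
$$\Theta(x)=\operatorname{Tr}_M(LxL^\dagger)-\operatorname{Tr}_Gx.$$
The singular value decomposition of $x$ and Cauchy–Schwarz give $\mathbb E\|\Theta(x)\|_1\le2\|x\|_1$. The entries of $L^\dagger L-I$ are orthogonal random variables of variance $1/m$, so $\mathbb E\|\Theta(x)\|_2^2=\|x\|_2^2/m$. With $p=1+\theta$, the Riesz–Thorin theorem for noncommutative $L^p$ spaces [21] yields
$$(\mathbb E\|\Theta(x)\|_p^p)^{1/p}\le2m^{-\theta/p}\|x\|_p.$$

Condition on $\varphi$. Put $y=\varphi^C$, $a=\theta/(2p)$ and $x=y^{-a}\varphi^{GC}y^{-a}$. By Hölder's inequality,
$$\|\Theta(\varphi^{GC})\|_1=\|y^a\Theta(x)y^a\|_1\le\|\varphi\|^{2\theta/p}\|\Theta(x)\|_p.$$
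The Araki–Lieb–Thirring inequality [22] states that $\operatorname{Tr}(YXY)^p\le\operatorname{Tr}Y^pX^pY^p$ for $X,Y\ge0$ and $p\ge1$. Together with (1), it gives
$$\|x\|_p^p\le Q_{-\theta}(\varphi^{GC})=Q_\theta(\varphi^{GE}).$$
Now average over $\varphi$, using Hölder's inequality with $\theta/p+1/p=1$ and the concavity of $Q_\theta$. ∎

### C. Proof of Lemma 3

The Araki–Lieb inequality and continuity of entropy give
$$S(E^n)\ge S(B^n)-S(\omega_n)\ge nS(\eta)-o(n).$$
Let $\bar\sigma_n$ be the average one-letter marginal of $\omega_n$. Subadditivity and concavity give $S(E^n)\le nS(\mathcal N^c(\bar\sigma_n))$. Every limit point $\sigma'$ of $\bar\sigma_n$ therefore satisfies $\mathcal N(\sigma')=\rho$ and $S(\mathcal N^c(\sigma'))\ge S(\eta)$.

If $\mathcal N^c(\sigma')\ne\eta$, strict concavity of entropy would make $(\sigma+\sigma')/2$ better than the optimizer $\sigma$. Hence $\mathcal N^c(\bar\sigma_n)\to\eta$. All outputs of $\mathcal N^c$ are supported in $\operatorname{supp}\eta$, because $\sigma$ has full rank. The relative entropy in question is thus
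$$-S(E^n)-n\operatorname{Tr}\big[\mathcal N^c(\bar\sigma_n)\log\eta\big]\le o(n).\qquad∎$$
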